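# Zero-One Losses Are the Worst Case for PAC-Bayes-Empirical-Bernstein Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes-Empirical-Bernstein inequality of Tolstikhin and Seldin (2013) uses the empirical variance to gain on losses that are not binary. We ask which losses are the hardest for a bound of this type, and show that they are still the binary ones. At every sample size, a PAC-Bayesian inequality that is linear in the expected loss, the empirical loss, and the average empirical variance holds for all losses in $[0,1]$ if and only if it holds for the zero-one loss. We then find, in closed form, the best bound based on these quantities. It is a rescaled PAC-Bayes-kl inequality that is never weaker than PAC-Bayes-kl, and classification problems attain it up to the logarithmic term. The reduction also gives bounds with no logarithm of the sample size, including a PAC-Bayes-Empirical-Bernstein inequality whose variance coefficient is exactly optimal.

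## 1 Introduction

A PAC-Bayesian inequality certifies a randomized prediction rule by means of a few numbers computed from the training sample. The PAC-Bayes-kl inequality uses two: the empirical loss and the divergence of the posterior from the prior. Seeger [2] proved it for the zero-one loss. Maurer [3] extended it to losses in $[0,1]$ by showing that binary losses are the worst case.

Tolstikhin and Seldin [1], building on [4, 5], added a third number, the posterior average of the empirical variances of the hypotheses. The variance of a binary loss is determined by its mean, so they saw no gain in classification and applied their bound to regression. Their bound is tighter than PAC-Bayes-kl when the variance is small and looser when it is large. Later work improved the constants and introduced other second-order statistics [6, 7]. Wu and Seldin [8] combined the strengths of the two bounds for ternary losses. Jang et al. [9] derived versions of both from one implicit inequality, which depends on all the losses of every hypothesis.

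In this work we ask which learning problems are the hardest for a bound that sees only the three numbers. Since the variance was introduced to tell other losses from binary ones, one would expect the answer to involve non-binary losses. For a single hypothesis it does [10]. For randomized prediction rules we show that it does not: at every level of the average variance, classification is the worst case.

We establish this in two forms. The first is exact. We prove that the joint moment generating function of the expected loss, the empirical loss, and the empirical variance is maximized by a Bernoulli distribution. Maurer's convexity argument does not apply here, because a variance penalty is concave in the losses. The second form is explicit. We give a closed-form bound for all losses in $[0,1]$, together with zero-one examples that match it up to the logarithmic term.

Section 2 fixes the notation and recalls earlier bounds. Section 3 states the results and Section 4 proves them, with three lemmas deferred to the appendices. Section 5 gives a numerical comparison and Section 6 concludes.

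## 2 Problem Setting and Background

### 2.1 Notations and Definitions

Let $S=\{(X_i,Y_i)\}_{i=1}^n$, $n\ge2$, be an i.i.d. sample, and let $\ell_h(X,Y)\in[0,1]$ be the loss of a hypothesis $h\in\mathcal H$. We write $L(h)$ and $L_n(h)$ for the expected and empirical losses, and

$$\hat{\mathbb V}(h)=\frac1n\sum_{i=1}^n\big(\ell_h(X_i,Y_i)-L_n(h)\big)^2,\qquad \mathbb V_n(h)=\frac n{n-1}\hat{\mathbb V}(h).$$

For a posterior $\rho$ over $\mathcal H$, the $\rho$-averages of $L(h)$, $L_n(h)$, and $\hat{\mathbb V}(h)$ are denoted by $L(G_\rho)$, $L_n(G_\rho)$, and $\hat{\mathbb V}(\rho)$. The pair $(L_n(G_\rho),\hat{\mathbb V}(\rho))$ belongs to the convex set

$$\mathcal T=\{(a,v):0\le a\le1,\ 0\le v\le a(1-a)\}.$$

The prior $\pi$ never depends on $S$, and $\delta\in(0,1)$. The Kullback-Leibler divergence is denoted by $\mathrm{KL}$, and $\mathrm{kl}(r\|p)=\mathrm{KL}(\mathrm{Ber}(r)\|\mathrm{Ber}(p))$. A bar over a vector denotes the average of its coordinates.

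### 2.2 PAC-Bayes-kl bound

**Theorem 1** ([2, 3]). *Let $n\ge8$. Then $\mathbb E\,e^{n\,\mathrm{kl}(L_n(h)\|L(h))}\le2\sqrt n$ for every $h$. Moreover, with probability at least $1-\delta$, every $\rho$ satisfies*

$$\mathrm{kl}\big(L_n(G_\rho)\|L(G_\rho)\big)\le\varepsilon(\rho):=\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac{2\sqrt n}\delta}{n}.\tag{1}$$

The tangent planes of kl give Catoni's bounds [14], which do not have the $\ln(2\sqrt n)$ term. Foong et al. [15] study the optimality of these bounds.

### 2.3 Bounds based on the empirical variance

The bound of [1, Theorem 4], which we call PB-EB, estimates the expected variance and substitutes the estimate into the PAC-Bayes-Bernstein inequality [5]. Its leading constant exceeds $2\sqrt{e-2}\approx1.70$. The following bound brings the constant down to $\sqrt2$.

**Theorem 2** ([9, Proposition 4]). *Let $\varepsilon'=\frac1n\big(\mathrm{KL}(\rho\|\pi)+\ln\frac{\sqrt\pi\,\Gamma(n+1)}{\delta\,\Gamma(n+1/2)}\big)$. With probability at least $1-\delta$, every $n$ and every $\rho$ with $\varepsilon'<\frac12$ satisfy*

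$$|L(G_\rho)-L_n(G_\rho)|\le\frac{\sqrt{2\hat{\mathbb V}(\rho)\varepsilon'}+2\varepsilon'}{1-2\varepsilon'}.\tag{2}$$

Theorem 2 relaxes the implicit inequality [9, Theorem 1], which controls the $\rho$-average of the best log-wealth obtainable by betting on the losses of $h$. Honda and Takemura [10] computed the smallest value of this log-wealth, per observation, among samples with mean $a$ and variance $v$. For $L>a$ it can be written as

$$I(a,v,L)=\mathrm{kl}\Big(r\,\Big\|\,r\,\frac{1-L}{1-a}\Big),\qquad r=\frac{(1-a)^2}{(1-a)^2+v},\tag{3}$$

and we set $I=0$ for $L\le a$. Their extremal distribution is binary only when $v=a(1-a)$.

Another line of work rests on an inequality of Fan et al. [11] involving $\psi(\lambda)=-\lambda-\ln(1-\lambda)$. It gives bounds without a $\ln n$ term, but with a substitute for the empirical variance: the losses are either uncentered or centered at predictions made before they are observed [6, 12, 13].

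## 3 Main Results

### 3.1 Reduction to the zero-one loss

Let $T(a,v,L)=\lambda L-\alpha a-\beta v+\gamma$ be an affine function with arbitrary real coefficients, and define

$$M_n(T)=\max_{p\in[0,1]}\ \sum_{k=0}^n\binom nkp^k(1-p)^{n-k}\exp\Big(nT\big(\tfrac kn,\tfrac kn(1-\tfrac kn),p\big)\Big).\tag{4}$$

**Theorem 3.** *For every affine $T$ and every hypothesis $h$ with loss in $[0,1]$,*

$$\mathbb E\exp\Big(nT\big(L_n(h),\hat{\mathbb V}(h),L(h)\big)\Big)\le M_n(T).$$

In contrast with Maurer's comparison, the maximum over $p$ cannot be replaced by the value at $p=L(h)$. For $T=-v$, the constant loss $\frac12$ gives a larger expectation than the $\mathrm{Ber}(\frac12)$ loss.

Theorem 3 determines exactly which linear bounds are true.

**Corollary 1.** *Consider the following claim: for every prior and every $\delta$, with probability at least $1-\delta$, every $\rho$ satisfies*

$$nT\big(L_n(G_\rho),\hat{\mathbb V}(\rho),L(G_\rho)\big)\le\mathrm{KL}(\rho\|\pi)+\ln\tfrac1\delta.\tag{5}$$

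*For each $n$ and each affine $T$ the following are equivalent:*

1. *The claim holds in all learning problems with losses in $[0,1]$.*
2. *The claim holds in all learning problems with the zero-one loss.*
3. *$M_n(T)\le1$.*

The following identity explains how binary losses can be extremal when the variance is small. For the zero-one loss,

$$\hat{\mathbb V}(\rho)=L_n(G_\rho)\big(1-L_n(G_\rho)\big)-\mathrm{Var}_{h\sim\rho}[L_n(h)].$$

The mean fixes the variance of each hypothesis, but the average mean does not fix the average variance.

### 3.2 The optimal PAC-Bayes-Empirical-Bernstein bound

For $(a,v)\in\mathcal T$ and $a<L\le1$ define

$$\Phi(a,v,L)=w\,\mathrm{kl}\Big(\frac{1-a}w\,\Big\|\,\frac{1-L}w\Big),\qquad w=\frac{(1-a)^2}{1-a-v}\in[1-a,1],\tag{6}$$

and set $\Phi=0$ for $L\le a$. Let $U(a,v,\varepsilon)=\sup\{L\in[0,1]:\Phi(a,v,L)\le\varepsilon\}$. Computing $U$ takes one numerical inversion of kl.

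**Theorem 4.** *Let $n\ge8$ and let $\varepsilon(\rho)$ be as in (1). With probability at least $1-\delta$, every $\rho$ satisfies*

$$\Phi\big(L_n(G_\rho),\hat{\mathbb V}(\rho),L(G_\rho)\big)\le\varepsilon(\rho).\tag{7}$$

*Inequality (7) implies both the upper bound on $L(G_\rho)$ given by (1) and the bound*

$$L(G_\rho)\le L_n(G_\rho)+\sqrt{2\hat{\mathbb V}(\rho)\,\varepsilon(\rho)}+\varepsilon(\rho).\tag{8}$$

At the largest possible variance we have $w=1$, and (7) is the PAC-Bayes-kl upper bound with the same constant. At every smaller variance it is strictly tighter. The next theorem shows that the function $\Phi$ cannot be improved, even for classification.

**Theorem 5.** *Let $(a,v)\in\mathcal T$ and $a<L<1$, and suppose that $nv/(1-a)$ is an integer. For every $\eta>0$ there are a learning problem with the zero-one loss and a prior such that, with probability at least $1-\eta$, some $\rho$ satisfies*

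$$L_n(G_\rho)=a,\quad \hat{\mathbb V}(\rho)=v,\quad L(G_\rho)=L,\quad \mathrm{KL}(\rho\|\pi)\le n\Phi(a,v,L)+\ln(2\sqrt n).$$

Consider any bound $L(G_\rho)\le\mathcal B(L_n(G_\rho),\hat{\mathbb V}(\rho),\mathrm{KL}(\rho\|\pi))$ that is nondecreasing in its last argument. Suppose that in every classification problem it holds for all $\rho$ with probability at least $1-\delta$. Taking $\eta<1-\delta$, we obtain for $(a,v)$ as in Theorem 5 and all $K>\ln(2\sqrt n)$ that

$$\mathcal B(a,v,K)\ge U\Big(a,v,\frac{K-\ln(2\sqrt n)}n\Big).$$

Theorem 4 achieves $U\big(a,v,(K+\ln\frac{2\sqrt n}\delta)/n\big)$ for all bounded losses.

We add two comments. First, for a posterior concentrated on one hypothesis, our proof gives (7) with $I$ in place of $\Phi$. We have $wI\le\Phi\le I$, and $\Phi<I$ whenever $w<1$ and $a<L<1$. By Theorem 5, the version with $I$ is false for general posteriors when $n$ is large. Thus, once the variance is used, randomized rules have a different optimal bound from single hypotheses. Without the variance, kl serves for both.

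Second, (7) is not tighter than the implicit inequality of [9], which uses much more information about the sample. Up to the logarithmic term, it is the strongest consequence of that inequality that can be stated in the three numbers.

### 3.3 Bounds without the $\ln\sqrt n$ term

The implicit inequality of [9] pays a term of order $\ln\sqrt n$, as does (7). Theorem 3 removes this term for every fixed tangent plane of $\Phi$. The result is a variance-sensitive counterpart of Catoni's bounds.

**Theorem 6.** *Fix $(a_0,v_0)\in\mathcal T$ with $v_0>0$, and fix $L_0\in(a_0,1)$. Let $T$ be the tangent plane of $\Phi$ at $(a_0,v_0,L_0)$, and let $-\beta$ be its coefficient of $v$. Then $0\le\beta\le(L_0-a_0)^2/(2v_0^2)$, and with probability at least $1-\delta$ every $\rho$ satisfies*

$$T\big(L_n(G_\rho),\hat{\mathbb V}(\rho),L(G_\rho)\big)\le\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta+\beta}n.\tag{9}$$

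When $v_0$ is fixed and $L_0-a_0=O(n^{-1/2})$, the overhead $\beta$ is $O(1/n)$. For the usual Bernstein form there is no overhead, and the ordinary sample variance can replace the substitutes used in [6, 12, 13].

**Theorem 7.** *Fix $\lambda\in(0,1)$. With probability at least $1-\delta$, every $\rho$ satisfies*

$$L(G_\rho)\le L_n(G_\rho)+\frac{\psi(\lambda)}\lambda\,\mathbb E_\rho[\mathbb V_n(h)]+\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta}{\lambda n}.\tag{10}$$

*For each $n\ge2$ and each $\lambda$, the number $\psi(\lambda)$ is the smallest for which this holds for all $\delta$.*

*Furthermore, fix $\kappa>1$, and let $J=\lceil\frac{\ln n}{4\ln\kappa}\rceil$ and $\tilde\varepsilon=\frac1n\big(\mathrm{KL}(\rho\|\pi)+\ln\frac{2J+1}\delta\big)$. With probability at least $1-\delta$, every $\rho$ satisfies*

$$L(G_\rho)\le L_n(G_\rho)+\frac{\kappa+\kappa^{-1}}2\sqrt{2\,\mathbb E_\rho[\mathbb V_n(h)]\,\tilde\varepsilon}+\Big(1+\frac1{\sqrt n}\Big)\tilde\varepsilon.\tag{11}$$

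## 4 Proofs

All the upper bounds use the standard change of measure.

**Lemma 1** ([1, Lemma 1]). *For any measurable $f$, with probability at least $1-\delta$, every $\rho$ satisfies*

$$\mathbb E_\rho[f(h,S)]\le\mathrm{KL}(\rho\|\pi)+\ln\tfrac1\delta+\ln\mathbb E_\pi\mathbb E_{S'}\,e^{f(h,S')},$$

*where $S'$ is an independent copy of $S$.*

The core of the reduction is the next lemma, which is proved in Appendix A.

**Lemma 2.** *Let $u,u',b\in\mathbb R$, and suppose that $p\in(0,1)$ maximizes*

$$f(p)=nup+\ln\mathbb E_{B\sim\mathrm{Ber}(p)^n}\exp\big(-nu'\bar B-nb\bar B(1-\bar B)\big).$$

*Let $\nu$ be the distribution on $\{0,1\}^n$ whose density with respect to $\mathrm{Ber}(p)^n$ is proportional to the exponential above. Put*

$$r=\mathbb E_\nu\bar B,\quad \sigma^2=\mathrm{Var}_\nu\bar B,\quad K=\mathrm{KL}(\nu\|\mathrm{Ber}(p)^n),\quad D=nb\,\mathbb E_\nu[\bar B(1-\bar B)].$$

*(a) We have $f(p)=n(up-u'r)-D-K$, $\;K\ge n\,\mathrm{kl}(r\|p)$, and $n\sigma^2\le1$.*

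*(b) If $b>0$, $u\le u'$, and $f(p)>0$, then $D\le K$.*

*Proof of Theorem 3.* We may take $\gamma=0$. Let $Z_1,\dots,Z_n$ be i.i.d. with distribution $P$ on $[0,1]$ and mean $\mu$. We must show that

$$F(P)=n\lambda\mu+\ln\mathbb E\exp\Big(-n\alpha\bar Z-\beta\sum_i(Z_i-\bar Z)^2\Big)$$

is maximized by a Bernoulli distribution.

If $\beta\le0$, the exponential is convex in $(Z_1,\dots,Z_n)$. Drawing conditionally independent $B_i\sim\mathrm{Ber}(Z_i)$ and applying Jensen's inequality gives $F(P)\le F(\mathrm{Ber}(\mu))$, as in [3].

Now let $\beta>0$. The reflection $Z_i\mapsto1-Z_i$ preserves the Bernoulli family and, up to an additive constant in $F$, replaces $(\lambda,\alpha)$ by $(-\lambda,-\alpha)$. So we may assume that $\lambda\le\alpha$.

*Step 1: two atoms suffice.* Since $\sum_i(Z_i-t)^2=\sum_i(Z_i-\bar Z)^2+n(t-\bar Z)^2$, integration over $t$ gives

$$e^{F(P)}=C\,e^{n\lambda\mu}\int_{\mathbb R}\Big(\mathbb E_P\,e^{-\alpha Z_1-\beta(Z_1-t)^2}\Big)^n\,dt,$$

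where $C>0$ depends only on $n\beta$. This is the Hubbard-Stratonovich transformation. It shows that $e^{F(P)}$ is convex on the set of distributions with mean $\mu$.

On a given finite support, these distributions form a polytope whose vertices have at most two atoms. Rounding the $Z_i$ to a fine grid changes $F$ by an arbitrarily small amount. Hence it is enough to consider $Z_i=z_0+cB_i$, where $B_i\sim\mathrm{Ber}(p)$, $z_0,c\ge0$, and $z_0+c\le1$.

*Step 2: the lower atom is at 0.* The shift $z_0$ contributes $n(\lambda-\alpha)z_0\le0$ to $F$, so we may take $z_0=0$. Then $F$ equals

$$f(c,p)=n\lambda cp+\ln\mathbb E_{B\sim\mathrm{Ber}(p)^n}\exp\big(-n\alpha c\bar B-n\beta c^2\bar B(1-\bar B)\big).$$

*Step 3: the upper atom is at 1.* Let $(c,p)$ maximize $f$ on $[0,1]^2$. If $f(c,p)\le0$ we are done, because $F(\mathrm{Ber}(0))=0$. Otherwise $c>0$ and $0<p<1$, because $f(0,p)=f(c,0)=0$ and $f(c,1)=n(\lambda-\alpha)c\le0$.

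Apply Lemma 2 with $u=\lambda c$, $u'=\alpha c$, and $b=\beta c^2$. Differentiating in $c$ gives

$$c\,\frac{\partial f}{\partial c}(c,p)=n(up-u'r)-2D=f(c,p)+K-D>0.$$

At a maximizer this is possible only if $c=1$. $\square$

*Proof of Corollary 1.* Since $T$ is affine, Theorem 3 and Lemma 1 show that 3 implies 1. Clearly 1 implies 2.

Suppose that $M_n(T)>1$. Let $p$ attain the maximum in (4), and choose $\delta$ with $1<1/\delta<M_n(T)$. Let $X$ have $N$ independent $\mathrm{Ber}(p)$ coordinates, let $Y=0$, and let $h_j$ predict the $j$-th coordinate of $X$. The variables $T_j=T(L_n(h_j),\hat{\mathbb V}(h_j),p)$ are i.i.d. For the uniform prior and $\rho(h_j)\propto e^{nT_j}$,

$$n\,\mathbb E_\rho[T_j]-\mathrm{KL}(\rho\|\pi)=\ln\frac1N\sum_{j=1}^Ne^{nT_j}.$$

As $N\to\infty$, this tends in probability to $\ln M_n(T)>\ln\frac1\delta$. So (5) fails with probability tending to one, and 2 is false. $\square$

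Theorem 4 needs two more lemmas, which are proved in Appendices B and C.

**Lemma 3.** *The function $\Phi$ is jointly convex on $\mathcal T\times[0,1]$, and $\Phi\le I$. For $L>a$:*

*(a) $\Phi(a,v,L)\ge\mathrm{kl}(a\|L)$, with equality when $v=a(1-a)$;*

*(b) $\Phi(a,v,L)\le\varepsilon$ implies $L\le a+\sqrt{2v\varepsilon}+\varepsilon$;*

*(c) if $v>0$ and $L<1$, then $0\le-\partial\Phi/\partial v\le(L-a)^2/(2v^2)$.*

**Lemma 4.** *For $n\ge8$ and every $h$, $\ \mathbb E\exp\big(nI(L_n(h),\hat{\mathbb V}(h),L(h))\big)\le2\sqrt n$.*

*Proof of Theorem 4.* By Lemmas 1 and 4, with probability at least $1-\delta$ every $\rho$ satisfies

$$\mathbb E_\rho\big[I(L_n(h),\hat{\mathbb V}(h),L(h))\big]\le\varepsilon(\rho).$$

Since $\Phi\le I$ and $\Phi$ is convex, Jensen's inequality gives (7). The two consequences follow from Lemma 3(a) and (b). $\square$

*Proof of Theorem 5.* Put $s=v/(1-a)$ and $p=1-(1-L)/w$. Then $w(1-s)=1-a$, $\;s<p<1$, and $\Phi(a,v,L)=w\,\mathrm{kl}(s\|p)$.

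Take $h_1,\dots,h_N$ with independent $\mathrm{Ber}(p)$ losses, as in the proof of Corollary 1. (Independent hypotheses are a standard source of tightness results [18].) Add a hypothesis $h_0$ that is always wrong. The prior gives mass $1-w$ to $h_0$ and mass $w/N$ to each of the others.

Let $A=\{j\ge1:L_n(h_j)=s\}$ and $k=ns$. We have $\binom nks^k(1-s)^{n-k}\ge1/\sqrt{2n}$ by [19, Lemma 17.5.1], the case $k=0$ being trivial. So each $j$ belongs to $A$ independently with probability at least $e^{-n\,\mathrm{kl}(s\|p)}/\sqrt{2n}$. For large $N$, with probability at least $1-\eta$,

$$|A|/N\ge e^{-n\,\mathrm{kl}(s\|p)}/(2\sqrt n).$$

Let $\rho$ keep mass $1-w$ on $h_0$ and spread mass $w$ uniformly over $A$. Then

$$L_n(G_\rho)=1-w(1-s)=a,\qquad \hat{\mathbb V}(\rho)=ws(1-s)=v,\qquad L(G_\rho)=1-w(1-p)=L,$$

and $\mathrm{KL}(\rho\|\pi)=w\ln(N/|A|)\le n\Phi(a,v,L)+\ln(2\sqrt n)$. $\square$

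*Proof of Theorem 6.* The expression (6) is smooth near $(a_0,v_0,L_0)$, and the bounds on $\beta$ are Lemma 3(c). By convexity $T\le\Phi$. In particular,

$$T(r,r(1-r),p)\le\mathrm{kl}(r\|p)\qquad\text{for all }r,p\in[0,1].$$

Let $p$ attain the maximum in (4). If $p\in\{0,1\}$, then $\ln M_n(T)=nT(p,0,p)\le0$. Otherwise apply Lemma 2(a) with $(u,u',b)=(\lambda,\alpha,\beta)$. Since $D=n\beta(r(1-r)-\sigma^2)$, we get

$$\ln M_n(T)=nT(r,r(1-r),p)+n\beta\sigma^2-K\le n\beta\sigma^2\le\beta.$$

In both cases $M_n(T-\beta)\le1$, and Corollary 1 gives (9). $\square$

*Proof of Theorem 7.* Write $\psi=\psi(\lambda)$, so that $e^{-\lambda-\psi}=1-\lambda$. By Lemma 1, inequality (10) follows from

$$\mathbb E\exp\big(n\lambda(L(h)-L_n(h))-n\psi\mathbb V_n(h)\big)\le1.\tag{12}$$

We first prove (12) for $n=2$ and $n=3$. By Theorem 3 we may assume that the loss is $\mathrm{Ber}(p)$. Let $g(p)=e^{-n\lambda p}$.

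For $n=2$, inequality (12) reads

$$(1-p)^2+2p(1-p)(1-\lambda)+p^2e^{-2\lambda}\le g(p).$$

The left side is the quadratic that matches $g(0)$, $g'(0)$, and $g(1)$. The Hermite interpolation remainder is $g'''(\xi)\,p^2(p-1)/6$ for some $\xi\in[0,1]$, and this is nonnegative.

For $n=3$, inequality (12) reads

$$(1-p)^3+3p(1-p)^2(1-\lambda)+3p^2(1-p)(1-\lambda)e^{-\lambda}+p^3e^{-3\lambda}\le g(p).$$

Since $e^{2\lambda}\le\frac{1+\lambda}{1-\lambda}$, replacing $(1-\lambda)e^{-\lambda}$ by $(1+\lambda)e^{-3\lambda}$ can only increase the left side. The resulting cubic matches $g$ and $g'$ at both 0 and 1. Its remainder is $g^{(4)}(\xi)\,p^2(1-p)^2/24\ge0$.

For general $n$ we use Hoeffding's blocking argument [16]. Write $n$ as a sum of twos and threes, and split the sample uniformly at random into blocks of these sizes. The unbiased sample variance is the average over pairs of half the squared difference. So, given $S$, the mean and the unbiased variance of each block have expectations $L_n(h)$ and $\mathbb V_n(h)$. The exponent in (12) is therefore the average, over splits, of the sum of the corresponding exponents for the blocks. For a fixed split the blocks are independent, and Jensen's inequality gives (12).

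Next, replace $\psi$ by some $\psi'<\psi$, which corresponds to $T=\lambda(L-a)-\frac n{n-1}\psi'v$. The sum in (4) equals 1 at $p=0$, and its derivative there is $n(\lambda-1+e^{-\lambda-\psi'})>0$. Thus $M_n(T)>1$, and the optimality claim follows from Corollary 1.

Finally, take a union bound of (10) over $\lambda_j=x_j/(1+x_j)$, where $x_j=\kappa^{2j}$ and $|j|\le J$. Write $V=\mathbb E_\rho[\mathbb V_n(h)]\le\frac12$. Since $\psi(\lambda)\le\lambda^2/(2(1-\lambda))$,

$$L(G_\rho)-L_n(G_\rho)\le\tilde\varepsilon+\min_j\big(x_jV/2+\tilde\varepsilon/x_j\big).$$

Let $x^*=\sqrt{2\tilde\varepsilon/V}\in(0,\infty]$. We have $x_J\ge\sqrt n$ and $\tilde\varepsilon\ge1/n$, so $x^*\ge x_{-J}$. If $x^*\le x_J$, some $x_j$ is within a factor $\kappa$ of $x^*$, and the minimum is at most $\frac12(\kappa+\kappa^{-1})\sqrt{2V\tilde\varepsilon}$. Otherwise the choice $j=J$ bounds it by $\frac12\sqrt{2V\tilde\varepsilon}+\tilde\varepsilon/\sqrt n$. This proves (11). $\square$

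## 5 Numerical Comparison

We evaluate the bounds with the illustrative parameters of [1, Section 5]: $\mathrm{KL}(\rho\|\pi)=18$, $\delta=0.05$, and grid constants equal to 1.15. We take $n=1000$, $L_n(G_\rho)=0.2$, and $\kappa=1.15$. The variance then ranges from 0 to 0.16.

Table 1: Upper bounds on $L(G_\rho)-L_n(G_\rho)$.

| $\hat{\mathbb V}(\rho)$ | PAC-Bayes-kl (1) | PB-EB [1] | Jang et al. (2) | Bound (11) | Bound (7) |
|---|---|---|---|---|---|
| 0 | 0.099 | 0.068 | 0.053 | 0.025 | **0.025** |
| 0.01 | 0.099 | 0.085 | 0.076 | 0.047 | **0.040** |
| 0.04 | 0.099 | 0.108 | 0.100 | 0.070 | **0.060** |
| 0.16 | **0.099** | 0.142 | 0.147 | 0.114 | **0.099** |

At a quarter of the maximal variance, the two earlier variance bounds have already lost their advantage over PAC-Bayes-kl, while (7) still reduces the gap by about 40%. Note that (2) is also two-sided and uniform in $n$, which the table does not reflect.

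## 6 Conclusions and future work

We showed that the zero-one loss remains the worst case of PAC-Bayesian analysis when the average empirical variance is added to the bound. This gave an exact description of the valid linear bounds. We also found a closed form for the best nonlinear bound, up to the logarithmic term.

The convexity of $\Phi$ also helps to minimize the bound, a task proposed in [1]. Take a posterior $\rho$ with finite divergence and $\hat{\mathbb V}(\rho)>0$, and let $L_0$ be its bound from (7). Let $T$ be the tangent plane of $\Phi$ at $(L_n(G_\rho),\hat{\mathbb V}(\rho),L_0)$. The posterior

$$\rho'(h)\propto\pi(h)\,e^{-n\alpha L_n(h)-n\beta\hat{\mathbb V}(h)}$$

maximizes $T(L_n(G_{\rho'}),\hat{\mathbb V}(\rho'),L_0)-\varepsilon(\rho')$, a quantity that vanishes at $\rho$. Since $\Phi\ge T$, the bound for $\rho'$ is at most $L_0$. The search over such posteriors therefore reduces to two real parameters.

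Two questions remain open. The first is whether Theorem 3 stays true when $T$ also depends on the expected variance of the loss, which would extend the reduction to the variance bound of [1]. The second is the exact size of the logarithmic gap between Theorems 4 and 5.

## A Proof of Lemma 2

Put $\tau=r(1-r)+(p-r)^2$. By symmetry, every marginal of $\nu$ is $\mathrm{Ber}(r)$, so $\tau=\mathbb E_\nu(B_1-p)^2\le1$. Since $\nu$ has full support, $0<r<1$ and $\sigma^2>0$.

*Part (a).* The log-density of $\nu$ with respect to $\mathrm{Ber}(p)^n$ is

$$nup-f(p)-nu'\bar B-nb\bar B(1-\bar B).$$

Taking its $\nu$-expectation gives the identity for $f(p)$. Moreover,

$$K=\mathrm{KL}(\nu\|\mathrm{Ber}(r)^n)+n\,\mathrm{kl}(r\|p)\ge n\,\mathrm{kl}(r\|p).$$

In terms of $\theta=\ln\frac p{1-p}$,

$$f=nup-n\ln(1+e^\theta)+\ln\sum_{x\in\{0,1\}^n}e^{n(\theta-u')\bar x-nb\bar x(1-\bar x)}.$$

At the maximizer we therefore have

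$$0=\frac1n\frac{df}{d\theta}=up(1-p)-p+r,\qquad 0\ge\frac1n\frac{d^2f}{d\theta^2}=up(1-p)(1-2p)-p(1-p)+n\sigma^2.$$

It follows that

$$u=\frac{p-r}{p(1-p)},\qquad n\sigma^2\le p(1-p)-(p-r)(1-2p)=\tau\le1.\tag{13}$$

*Part (b).* We prove one lower bound on $K$ and two upper bounds involving $D$.

For the lower bound, let $p_t=r+t(p-r)$ with $t\in[0,1]$. Then

$$p_t(1-p_t)=(1-t)r(1-r)+tp(1-p)+t(1-t)(p-r)^2\le(1-t)\tau+tp(1-p).$$

Consequently,

$$2K\ge2n\,\mathrm{kl}(r\|p)=2n\int_0^1\frac{t(p-r)^2}{p_t(1-p_t)}\,dt\ge\frac{n(p-r)^2}{\max\{\tau,\,p(1-p)\}}.\tag{14}$$

The first upper bound comes from $f(p)>0$, $u\le u'$, and (13):

$$D+K<n(up-u'r)\le nu(p-r)=\frac{n(p-r)^2}{p(1-p)}.\tag{15}$$

For the second, draw $B\sim\nu$ and let $W=\bar B+\xi$, where $\xi$ is an independent centered Gaussian with variance $1/(2nb)$. The joint density of $(B,W)$ at $(x,t)$ is proportional to

$$e^{n(\theta-u')\bar x-nb\bar x(1-\bar x)-nb(t-\bar x)^2}=e^{-nbt^2}\prod_{i=1}^ne^{(\theta-u'-b+2bt)x_i}.$$

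So, given $W$, the $B_i$ are i.i.d. Bernoulli variables. With $\omega=\mathbb E[\mathrm{Var}(B_1\mid W)]$, this yields

$$\mathbb E[\mathrm{Var}(\bar B\mid W)]=\frac\omega n,\qquad r(1-r)-\sigma^2=\mathbb E[\bar B(1-\bar B)]=\frac{n-1}n\,\omega.$$

The best affine predictor of $\bar B$ from $W$ has mean squared error $\sigma^2/(1+2nb\sigma^2)$, and the conditional expectation does at least as well. Hence $\omega/n\le\sigma^2/(1+2nb\sigma^2)$, which rearranges to $2b\omega\le1-\omega/(n\sigma^2)$. Multiplying by $n-1$ and using (13), we obtain

$$2D=2b(n-1)\omega\le n-1-\frac{r(1-r)-\sigma^2}{\sigma^2}=n-\frac{r(1-r)}{\sigma^2}\le n\Big(1-\frac{r(1-r)}\tau\Big)=\frac{n(p-r)^2}\tau.\tag{16}$$

If $\tau\le p(1-p)$, then (14) and (15) give $D+K<2K$. If $\tau>p(1-p)$, then (14) and (16) give $2D\le2K$. $\square$

## B Proof of Lemma 3

Write $m=1-a$ and $\Delta=\max\{L-a,0\}\le m$. For $p<r$,

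$$\mathrm{kl}(r\|p)=\int_0^{r-p}\frac{x\,dx}{(r-x)(1-r+x)}.$$

For $L>a$, the substitutions $x=t/w$ in (6) and $x=rt/m$ in (3) give

$$\Phi=\int_0^\Delta\frac{t\,dt}{(m-t)(v/m+t/w)},\qquad I=\int_0^\Delta\frac{t\,dt}{(m-t)(v/m+t)}.$$

Since $w\le1$, we get $wI\le\Phi\le I$. The second inequality is strict if $w<1$ and $L<1$.

With $y=mt/(m-t)$, the first integrand equals $y^2/(t(v+y))$. Substituting $t=\theta\Delta$ gives

$$\Phi(a,v,L)=\int_0^1\frac{y_\theta^2}{v+y_\theta}\,\frac{d\theta}\theta,\qquad y_\theta=\theta\Delta+\frac{\theta^2\Delta^2}{m-\theta\Delta}.\tag{17}$$

With the convention $0/0=0$, this formula holds on all of $\mathcal T\times[0,1]$.

The square of a linear function divided by a nonnegative linear function is convex. So, for $0<\theta<1$, the function $y_\theta$ is convex in $(\Delta,m)$ on $\{0\le\Delta\le m\}$. It is also nondecreasing in $\Delta$. Since $\Delta$ is convex and $m$ is affine in $(a,L)$, it follows that $y_\theta$ is convex in $(a,L)$. In the same way, $y^2/(v+y)$ is convex in $(y,v)$ and nondecreasing in $y$. Hence the integrand in (17) is jointly convex, and so is $\Phi$.

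*(a)* The integrand in (17) is strictly decreasing in $v$. At $v=a(1-a)$ we have $w=1$ and $\Phi=\mathrm{kl}(a\|L)$.

*(b)* Since $y_\theta\ge\theta\Delta$, we have $\Phi\ge\int_0^\Delta\frac{t}{v+t}\,dt$. For $v=0$ this gives $\Delta\le\varepsilon$. For $v>0$ the integral equals $\Delta-v\ln(1+\Delta/v)$, which is strictly increasing in $\Delta$. Put $z=\sqrt{2\varepsilon/v}$. At $\Delta=\sqrt{2v\varepsilon}+\varepsilon=v(z+z^2/2)$, the integral is at least $vz^2/2=\varepsilon$, because $1+z+z^2/2\le e^z$.

*(c)* Since $v\le m$, we have $\frac y{v+y}=\frac{mt}{vm+t(m-v)}\le\frac tv$. Therefore

$$0\le-\frac{\partial\Phi}{\partial v}=\int_0^1\frac{y_\theta^2}{(v+y_\theta)^2}\,\frac{d\theta}\theta\le\frac{\Delta^2}{2v^2}.\qquad\square$$

## C Proof of Lemma 4

This lemma combines known ideas: the betting wealth of [9], its comparison with binary sequences [17], and the two-moment minimization of [10]. We include the proof for completeness.

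If $L(h)\in\{0,1\}$, then $I=0$ almost surely. Otherwise let $y_i=1-\ell_h(X_i,Y_i)$ and $\mu=1-L(h)$, and define

$$R(b,y)=\prod_{i=1}^n(1-b+by_i/\mu),\qquad b\in[0,1].$$

Draw conditionally independent $B_i\sim\mathrm{Ber}(y_i)$, so that $R(b,y)=\mathbb E[R(b,B)\mid y]$. The variable $R(b,B)$ is the likelihood ratio of $\mathrm{Ber}(\mu+b(1-\mu))^n$ to $\mathrm{Ber}(\mu)^n$, so it is at most $e^{n\,\mathrm{kl}(\bar B\|\mu)}$. The $B_i$ are i.i.d. $\mathrm{Ber}(\mu)$, and Theorem 1 gives $\mathbb E\max_bR(b,y)\le2\sqrt n$.

It remains to show that $\max_bR(b,y)\ge e^{nI}$. Let $m=\bar y$ and $v=\hat{\mathbb V}(h)$. If $m\le\mu$, then $I=0$ and we take $b=0$. If $m>\mu$ and $v=0$, then $I=\ln(m/\mu)$ and we take $b=1$.

In the remaining case put

$$z=\frac{m^2+v}m,\qquad r=\frac mz,\qquad p=\frac\mu z,\qquad b=\frac{r-p}{1-p}\in(0,1).$$

The function $g(y)=\ln(1-b+by/\mu)$ has a positive third derivative on $[0,\infty)$. Let $q$ be the quadratic that matches $g(0)$, $g(z)$, and $g'(z)$. Then $g(y)-q(y)=g'''(\xi)\,y(y-z)^2/6\ge0$ for $y\ge0$.

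The distribution with mass $1-r$ at 0 and mass $r$ at $z$ has the same first two moments as the sample $y_1,\dots,y_n$. Hence

$$\frac1n\ln R(b,y)\ge\frac1n\sum_{i=1}^nq(y_i)=(1-r)g(0)+rg(z)=(1-r)\ln\frac{1-r}{1-p}+r\ln\frac rp=I.\qquad\square$$
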